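# A Direct Proof of Finite State Approximation for Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Uğurlu's convergence theorem, with its rate, for finite state approximations of countable state robust Markov decision processes. The proof is a single induction that compares the approximations with the values of individual policies. It uses no fixed point theorem and no optimality equation, and it does not need an optimal policy to exist. The optimality equation and an optimal stationary policy are obtained afterwards as consequences. The argument covers every discount factor $0<\beta<1$ and every uncertainty radius $C_{\mathcal K}\ge 1$, so the original hypothesis $\beta C_{\mathcal K}<1$ can be dropped.

**Keywords:** Robust Markov decision processes; state truncation; rate of convergence.

## 1 Introduction

A discounted Markov decision process on a countable state space can be approximated by running value iteration on finite sets of states that grow with each iteration. This method goes back to White [9] and Hernández-Lerma [3]. Uğurlu [8] extended it to a robust model, in which each transition probability may be up to $C_{\mathcal K}$ times its reference value. His main result, [8, Theorem 3.1], states that if $\beta C_{\mathcal K}<1$, then the approximations $v_n$ and the optimal value $v^*$ satisfy

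$$
\max_{x\le n}|v^*(x)-v_n(x)|\le C\max\{C_{\mathcal K}\beta^{\lfloor n/2\rfloor},\ \epsilon(\lfloor n/2\rfloor)\}. \tag{1.1}
$$

Here $C$ does not depend on $n$, and $\epsilon$ measures the tails of the reference kernel.

The argument in [8] starts from the optimality equation for $v^*$, which it takes as given. That equation is a separate theorem (see [4, 5] for robust models, [6] for nested risk measures and [2] for the abstract method). A complete proof by this route, the shortest earlier one we know, has three stages. One constructs a fixed point of the Bellman operator, identifies it with the supremum of the policy values, and then propagates the truncation error as in approximate value iteration [1].

We omit the first two stages. One induction shows that no policy earns much more than $v_n$, and that the maximizers computed by the scheme, played in reverse order, earn almost $v_n$. These two facts trap $v^*$, because it is defined as a supremum over policies. This proves (1.1) with $\beta^{\lfloor n/2\rfloor}$ as the first term and with no condition on $\beta C_{\mathcal K}$.

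The ingredients have precedents. Splitting a sum at the truncation level and starting the estimate at $\lfloor n/2\rfloor$ are taken from [8], which follows [3, 9]. Playing maximizers in reverse order is the idea of backward induction. Scherrer and Lesner [7, Lemma 1] use it for approximate value iteration in infinite horizon, although their comparison with $v^*$ still goes through the optimality equation. The fact that a robust one step operator has Lipschitz constant $\beta$ is in [4, 5]. Our contribution is to arrange these ideas so that the error estimate needs no prior dynamic programming theory.

## 2 Decision Model

We work in the model $(S,A,p,r,\beta)$ of [8]. The states are $S=\{0,1,2,\ldots\}$, and the actions available at $x$ form a nonempty subset $A(x)$ of a finite set $A$. The reference transition probabilities are $p(y|x,a)$, the rewards satisfy $|r(x,a,y)|\le R$, and $0<\beta<1$. Put

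$$
M:=\frac{R}{1-\beta},\qquad\text{so that}\qquad R+\beta M=M.
$$

A *rule* is a map $g$ on $S$ with $g(x)\in A(x)$. As in [8], the admissible policies are the deterministic Markov ones, that is, the sequences $\pi=(\pi_0,\pi_1,\ldots)$ of rules. They form the set $\Pi$. We write $(g,\sigma)$ for the policy that uses the rule $g$ once and then follows the policy $\sigma$. For $u:S\to\mathbb R$, let $\|u\|:=\sup_x|u(x)|$ and $\|u\|_n:=\max_{x\le n}|u(x)|$.

### 2.1 Uncertainty Ball

Fix $C_{\mathcal K}\ge1$, and let $\mathcal P(S)$ be the set of probability distributions on $S$. The transition laws allowed at $(x,a)$ are

$$
\mathcal K_{xa}:=\{q\in\mathcal P(S):\ q(y)\le C_{\mathcal K}\,p(y|x,a)\text{ for all }y\in S\}. \tag{2.1}
$$

This set contains $p(\cdot|x,a)$, so it is nonempty.

### 2.2 Value Function

For a rule $g$ and a bounded function $u$, let

$$
(\rho_g u)(x):=\inf_{q\in\mathcal K_{xa}}\sum_{y\in S}q(y)\big(r(x,a,y)+\beta u(y)\big),\qquad a=g(x).
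$$

The nested value of a policy and the optimal value are

$$
v(\pi,\cdot):=\lim_{T\to\infty}\rho_{\pi_0}\rho_{\pi_1}\cdots\rho_{\pi_T}0,\qquad v^*(x):=\sup_{\pi\in\Pi}v(\pi,x). \tag{2.2}
$$

To see that the limit exists, note that $\|\rho_g0\|\le R$ and $\|\rho_gu-\rho_gw\|\le\beta\|u-w\|$, since every $q$ has mass one. Appending the operator $\rho_{\pi_T}$ in (2.2) therefore changes the function by at most $R\beta^T$. So the limit is uniform, and

$$
|v(\pi,x)|\le M,\qquad v((g,\sigma),\cdot)=\rho_g\,v(\sigma,\cdot). \tag{2.3}
$$

## 3 Finite Dimensional Scheme

We keep the first two assumptions of [8] and omit the third, $\beta C_{\mathcal K}<1$.

**Assumption 3.1.**

*(A1)* $|r(x,a,y)|\le R<\infty$ *for all* $x,a,y$.

*(A2)* $\epsilon(n):=\sup_{x,a}\sum_{y>n}p(y|x,a)\to0$ *as* $n\to\infty$.

The scheme of [8] starts from $v_{-1}\equiv0$. For $n\ge0$ and $x\le n$, it sets

$$
\begin{aligned}
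Q_n(x,a)&:=\inf_{q\in\mathcal K_{xa}}\sum_{y<n}q(y)\big(r(x,a,y)+\beta v_{n-1}(y)\big),\\
v_n(x)&:=\max_{a\in A(x)}Q_n(x,a)=Q_n(x,f_n(x)),
\end{aligned}\tag{3.1}
$$

where $f_n(x)$ is any maximizer. For $x>n$, it sets $v_n(x):=0$ and takes any $f_n(x)\in A(x)$. Since $R+\beta M=M$, each step preserves the bound $\|v_n\|\le M$.

**Theorem 3.1.** *Let Assumption 3.1 hold. For all integers $0\le m\le n$,*

$$
\|v^*-v_n\|_n\le 2M\beta^{n-m}+\frac{MC_{\mathcal K}}{1-\beta}\,\epsilon(m). \tag{3.2}
$$

*In particular, with $C:=2M+MC_{\mathcal K}/(1-\beta)$,*

$$
\|v^*-v_n\|_n\le\delta_n:=C\max\{\beta^{\lfloor n/2\rfloor},\ \epsilon(\lfloor n/2\rfloor)\}\longrightarrow0. \tag{3.3}
$$

*Proof.* Fix $m$ and let $d_n$ be the right side of (3.2), so that $d_n=\beta d_{n-1}+MC_{\mathcal K}\epsilon(m)$ for $n>m$. Let $\pi^n:=(f_n,f_{n-1},\ldots,f_0,f_0,\ldots)$. We prove by induction on $n\ge m$ that, for all $x\le n$ and all $\pi\in\Pi$,

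$$
v(\pi,x)\le v_n(x)+d_n\qquad\text{and}\qquad v(\pi^n,x)\ge v_n(x)-d_n. \tag{3.4}
$$

For $n=m$, both inequalities hold because $d_m\ge2M$.

Let $n>m$ and $x\le n$, and write $\pi=(g,\sigma)$ and $a=g(x)$. By (2.3) and (3.1), the numbers $v(\pi,x)$ and $Q_n(x,a)$ are the infima over $q\in\mathcal K_{xa}$ of two sums whose difference is

$$
D(q)=\beta\sum_{y<n}q(y)\big(v(\sigma,y)-v_{n-1}(y)\big)+\sum_{y\ge n}q(y)\big(r(x,a,y)+\beta v(\sigma,y)\big). \tag{3.5}
$$

The second term has absolute value at most $M\sum_{y>m}q(y)\le MC_{\mathcal K}\epsilon(m)$. The first term is at most $\beta d_{n-1}$ by the induction hypothesis. Thus $D(q)\le d_n$ for every $q$, and

$$
v(\pi,x)\le Q_n(x,a)+d_n\le v_n(x)+d_n.
$$

If $\pi=\pi^n$, then $\sigma=\pi^{n-1}$, so the hypothesis also makes the first term at least $-\beta d_{n-1}$. Thus $D(q)\ge-d_n$ for every $q$, and

$$
v(\pi^n,x)\ge Q_n(x,f_n(x))-d_n=v_n(x)-d_n.
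$$

This proves (3.4). Taking the supremum over $\pi$ gives (3.2), and the choice $m=\lfloor n/2\rfloor$ gives (3.3). $\square$

**Remark 3.1.** *The first term in (1.1) is $C_{\mathcal K}\beta^{\lfloor n/2\rfloor}$, as stated in [8], while the computation there arrives at $(C_{\mathcal K}\beta)^{\lfloor n/2\rfloor}$. Since $C_{\mathcal K}\ge1$, the bound (3.3) implies both versions. The product $C_{\mathcal K}\beta$ arises in [8] from applying $q\le C_{\mathcal K}p$ to the retained states as well as the discarded ones. On the retained states, it is enough that $q$ has mass at most one.*

The proof of the main theorem is complete. We now deduce the optimality equation from it, along with the result on policies in [8, Theorem 3.2]. Put

$$
\phi(x,a):=\inf_{q\in\mathcal K_{xa}}\sum_{y\in S}q(y)\big(r(x,a,y)+\beta v^*(y)\big)-v^*(x).
$$

**Theorem 3.2.** *Let Assumption 3.1 hold. For $n\ge1$,*

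$$
\max_{x\le n}|\phi(x,f_n(x))|\le2\delta_n. \tag{3.6}
$$

*Moreover, $\max_{a\in A(x)}\phi(x,a)=0$ for every $x$. Any rule $g$ that attains these maxima gives an optimal stationary policy $(g,g,\ldots)$.*

*Proof.* Take $m=\lfloor n/2\rfloor<n$, $x\le n$ and $a\in A(x)$, and replace $v(\sigma,\cdot)$ by $v^*$ in (3.5). Since $\|v^*\|\le M$ and $\|v^*-v_{n-1}\|_{n-1}\le d_{n-1}$, the resulting expression has absolute value at most $d_n\le\delta_n$. Hence $|\phi(x,a)+v^*(x)-Q_n(x,a)|\le\delta_n$, and (3.3) gives

$$
\big|\phi(x,a)-\big(Q_n(x,a)-v_n(x)\big)\big|\le2\delta_n.
$$

The quantity $Q_n(x,a)-v_n(x)$ has maximum $0$ over $a$, attained at $f_n(x)$. This proves (3.6) and shows that $|\max_a\phi(x,a)|\le2\delta_n$. Letting $n\to\infty$ gives $\max_a\phi(x,a)=0$.

If $g$ attains these maxima, then $\rho_gv^*=v^*$. Therefore $\|\rho_g^T0-v^*\|=\|\rho_g^T0-\rho_g^Tv^*\|\le\beta^TM\to0$, so $(g,g,\ldots)$ has value $v^*$. $\square$

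Example 3.1 of [8] is presented there as a case of divergence when $\beta C_{\mathcal K}=1$. That would contradict Theorem 3.1, so we close by recomputing it.

**Example 3.1.** *There are two states, $0$ and $1$, and one action. All reference transition probabilities equal $1/2$, with $\beta=1/2$ and $C_{\mathcal K}=2$, so every distribution on $\{0,1\}$ is allowed. Writing costs as negative rewards, the reward is $-2$ in state $0$ and $0$ in state $1$. On these two states,*

$$
\rho u=\big(-2+\tfrac12\min u,\ \tfrac12\min u\big).
$$

*The scheme gives $v_1=(-2,0)=\rho0$, and nothing is truncated for $n\ge2$. Hence, for $n\ge1$,*

$$
v_n=\rho^n0=\big(-4+2^{2-n},\ -2+2^{2-n}\big)\longrightarrow(-4,-2)=v^*.
$$

*The scheme converges, with error exactly $M\beta^n$. The calculation in [8] adds a cost of $1$ for every stage $t\ge1$, whereas the nested discount factors multiply and stage $t$ contributes only $2\cdot2^{-t}$.*
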